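# On the Smoothing Needed for Convergence in Collocation Theory

Claude

*Autonomous unpublished manuscript*

**Summary.** — Collocation with the empirical covariance function of a potential $T$ works in a Hilbert space which does not contain $T$. Sansò and Tscherning (1980) proved that, after a fixed smoothing of the data, the solution converges uniformly to the smoothed potential. They left open the convergence to $T$ in a space $H_K$ containing it. We work in their setting: spherical Earth, exact data, non-zero degree variances, and a bounded rotation invariant kernel $K$.

For every complete sequence of observations, the smoothing can be made to shrink, at a rate independent of $T$, so that the solution converges to $T$ itself in $H_K$. Suppose that the data are means over caps of radius $\delta\to0$ centred on an $\varepsilon$-grid, and that the coefficients of $K$ do not increase. Then this convergence holds for all $T$ and all such grids if and only if $\delta/\sqrt\varepsilon$ stays away from zero. In the Sobolev space of order $s>1$, the corresponding condition for uniform convergence is that $\delta/\varepsilon^s$ stays away from zero. Both follow from a criterion for arbitrary isotropic smoothing.

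Without smoothing the problem has a negative answer in every $H_K$. On any sequence of point sets whose size tends to infinity, the solutions are unbounded in $H_K$ for a residual set of potentials. For a suitable potential and suitable nested quasi-uniform grids, they tend to infinity in modulus almost everywhere.

## 0. — INTRODUCTION

The collocation solution of Krarup (1969) is an orthogonal projection in a reproducing kernel Hilbert space. It converges whenever the potential $T$ lies in that space and the observations are complete. The kernel preferred in geodesy is the empirical covariance function $C$ of $T$, and Tscherning (1977) showed that $T$ is then not in the associated space $H_C$.

Sansò and Tscherning (1980) therefore placed $T$ in a larger space $H_K$ and asked whether the solution converges to $T$ there, strongly or weakly. They singled out point values on $\varepsilon$-grids as the case of interest. Their main result, Theorem (4.I) of their paper, concerns the mean $\chi_\omega T$ of $T$ over a fixed set $\omega$ of rotations: the solution computed from observations of $\chi_\omega T$ converges uniformly to $\chi_\omega T$.

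Later work has taken other routes. Krarup (1981) proved convergence for a solution which minimizes a hybrid norm. Sansò and Venuti (2011) obtained convergence in the stochastic interpretation, for potentials which continue down to a Bjerhammar sphere. The subject was also treated by Barzaghi and Sansò (1986), which we have not been able to consult.

In approximation theory, Narcowich, Sun, Ward and Wendland (2007) proved convergence for Sobolev functions outside the space of the kernel. They require quasi-uniform grids and kernel coefficients bounded above and below by the same power of the degree. For recent work on Sobolev kernels see Ehring, Vogel and Haasdonk (2025) and Hangelbroek, Rieger and Wright (2026). These results do not cover a general empirical covariance function, whose coefficients are dictated by $T$ and have no lower bound.

Here we impose no condition on the degree variances except that they do not vanish. Section 2 strengthens the smoothing theorem for arbitrary observations: the convergence takes place in $H_K$, and a shrinking smoothing gives the limit $T$. Section 3 contains estimates for point data. Section 4 shows that no sequence of grids allows the smoothing to be omitted for all $T$. Section 5 contains the main result, a necessary and sufficient condition on an isotropic smoothing for convergence for all potentials and all $\varepsilon$-grids.

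## 1. — THE SETTING OF THE PROBLEM

a) — Let $\Sigma$ be the unit sphere and $\Omega$ its exterior. The symbols $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to the surface measure of total mass one. The space $\mathcal Y_n$ of real spherical harmonics of degree $n$ has dimension $d_n=2n+1$ and reproducing kernel $Z_n^x(y)=d_nP_n(x\cdot y)$. A potential is identified with its boundary values $f=\sum_{n\ge2}f_n$, $f_n\in\mathcal Y_n$, and we write $f_{>L}=\sum_{n>L}f_n$. The letters $A,a$ denote positive absolute constants which may change from line to line.

Given $\rho_n>0$ with $\sum d_n\rho_n^2<\infty$, the space $H_K$ is defined by

$$\|f\|_K^2=\sum_{n\ge2}\frac{\|f_n\|_2^2}{\rho_n^2},\qquad K(x,y)=\sum_{n\ge2}\rho_n^2Z_n^x(y).\tag{1.1}$$

The choice $\rho_n=n^{-s}$, $s>1$, gives the Sobolev space of order $s$. The supremum over $\bar\Omega$ satisfies

$$\|f\|_\infty\le\sum\sqrt{d_n}\,\|f_n\|_2\le\Big(\sum d_n\rho_n^2\Big)^{1/2}\|f\|_K.\tag{1.2}$$

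b) — The empirical covariance function of $T\in H_K$ and the norm of $H_C$ are

$$C(x,y)=\sum_{n\ge2}\lambda_nZ_n^x(y),\qquad \lambda_n=\frac{\|T_n\|_2^2}{d_n},\qquad \|f\|_C^2=\sum_{n\ge2}\frac{\|f_n\|_2^2}{\lambda_n}.\tag{1.3}$$

We call $T$ *full* if $T_n\ne0$ for all $n\ge2$, which is the standing hypothesis of Sansò and Tscherning. Then $H_C$ is continuously and densely embedded in $H_K$. If a bounded functional $\nu$ is represented on $\mathcal Y_n$ by $\nu_n\in\mathcal Y_n$, its representer in $H_C$ is $\sum\lambda_n\nu_n$, with squared norm $\sum\lambda_n\|\nu_n\|_2^2$.

Given finitely many linearly independent bounded functionals on $H_K$, the collocation solution $Sf$ is the combination of their representers which has the same observed values as $f$. On $H_C$, the operator $S$ is an orthogonal projector. *It is always formed with the covariance function of the unsmoothed potential $T$.*

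For values at distinct nodes $X=\{x_1,\dots,x_N\}\subset\Sigma$, put

$$G_n=\{d_nP_n(x_i\cdot x_j)\}_{i,j},\qquad G=\sum\lambda_nG_n .$$

If $\nu(f)=\sum c_if(x_i)$, then $\nu_n=\sum c_iZ_n^{x_i}$ and $\|\nu_n\|_2^2=c^tG_nc$. With $y=f|_X$ we have

$$(Sf)_n=\lambda_n\sum_ic_iZ_n^{x_i},\qquad c=G^{-1}y,\qquad \|Sf\|_C^2=y^tG^{-1}y.\tag{1.4}$$

The matrix $G$ is positive definite if all but finitely many $\lambda_n$ are positive, because a non-zero discrete measure cannot have a polynomial density. We use (1.4) to define $Sf$ whenever $G$ is invertible, even if $T$ is not full.

The function $C(x,\cdot)$ arises from $K(x,\cdot)$ by multiplying degree $n$ by $\|T_n\|_K^2/d_n$. Hence, wherever $G$ is invertible, $Sf\in H_K$ *depends continuously on $T\in H_K$, on $f\in H_K$ and on the nodes.*

We call $X$ an *$\varepsilon$-grid* if every point of $\Sigma$ is within spherical distance $\varepsilon$ of a node. The least such $\varepsilon$ is the covering radius. We call $X$ *$q$-separated* if distinct nodes are at distance at least $q$. A sequence of grids is *quasi-uniform* if the ratio of covering radius to separation is bounded.

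c) — A *smoothing operator* $W$ is a linear operator mapping each $\mathcal Y_n$ into itself with norm $w_n\le1$. We put

$$\kappa(W)=\Big(\sum_{n\ge2}d_nw_n^2\Big)^{1/2}\in[0,\infty].\tag{1.5}$$

The operator is *isotropic* if it acts on $\mathcal Y_n$ as a scalar $\beta_n$. It has *width at most $\delta$* if

$$\|Wf-f\|_2\le n\delta\|f\|_2\qquad(f\in\mathcal Y_n).\tag{1.6}$$

If the widths of $W_k$ tend to zero, then $W_kT\to T$ in $H_K$ by dominated convergence. The examples we need are these.

I - The identity has width $0$ and $\kappa=\infty$.

II - Let $\omega$ be a set of rotations with normalized Haar measure $|\omega|>0$, and let $\chi_\omega f(P)$ be the mean of $f(uP)$ over $u\in\omega$. Plancherel's formula on the rotation group gives

$$\kappa(\chi_\omega)^2\le\sum_n d_n\big\|\chi_\omega|_{\mathcal Y_n}\big\|_{HS}^2\le|\omega|^{-1},$$

where $HS$ denotes the Hilbert–Schmidt norm.

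III - Let $\omega$ consist of all rotations through angles less than $\delta$. Then $\chi_\omega$ is isotropic by Schur's lemma. It has width at most $\delta$, since a rotation through $\alpha$ has eigenvalues $e^{im\alpha}$, $|m|\le n$, on $\mathcal Y_n$. By II, $\sum d_n^2\beta_n^2\le A\delta^{-3}$. Splitting (1.5) at $n=1/\delta$ gives $\kappa^2\le A\delta^{-2}$.

IV - The mean over the spherical cap of radius $\delta$ is isotropic, and $\beta_n$ is the mean of $P_n(\cos\theta)$ over the cap. Since $|1-P_n(\cos\theta)|\le n\theta$, its width is at most $\delta$. Parseval's formula gives $\kappa\le1/\sin(\delta/2)$.

We call III and IV the *round means of radius $\delta$*. For them $\beta_n\ge1/2$ when $n\le1/(2\delta)$, so

$$a/\delta\le\kappa(W)\le A/\delta\qquad(0<\delta\le1/4).\tag{1.7}$$

## 2. — A CONVERGENCE THEOREM FOR ARBITRARY OBSERVATIONS

Let $T$ be full and $\kappa=\kappa(W)<\infty$. From (1.3),

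$$\|WT\|_C^2=\sum d_n\frac{\|WT_n\|_2^2}{\|T_n\|_2^2}\le\kappa^2 .$$

Thus $WT\in H_C$, with a bound independent of $T$. (For $W=\chi_\omega$, this membership is an instance of the classical description of the Hilbert space of a covariance function; cf. Parzen (1961).)

The error $f=WT-SWT$ is annihilated by the observations and satisfies $\|f\|_C\le\kappa$. By the Cauchy–Schwarz inequality, for every $L$,

$$\sum_{n>L}\sqrt{d_n}\|f_n\|_2\le\kappa\|T_{>L}\|_2,\qquad \sum_{n>L}\sqrt{d_n}\|f_n\|_K\le\kappa\|T_{>L}\|_K.\tag{2.1}$$

Now let $\mathcal L_1,\mathcal L_2,\dots$ be linearly independent bounded functionals on $H_K$. Suppose that they are *complete*, that is, only $0$ is annihilated by all of them. Let $S_N$ be formed with the first $N$, and put

$$\eta_N=\sup\Big\{\|f\|_K:\ \sum\sqrt{d_n}\|f_n\|_K\le1,\ \ \mathcal L_1f=\dots=\mathcal L_Nf=0\Big\}.\tag{2.2}$$

These numbers are positive and do not depend on $T$. The set $\{\sum\sqrt{d_n}\|f_n\|_K\le1\}$ is relatively compact in $H_K$. If $\eta_N$ did not tend to zero, this would give a non-zero limit annihilated by every $\mathcal L_i$. Hence $\eta_N\to0$.

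Apply (2.2) to the error. Use (2.1) above degree $L$, and the identity $\sum_{n=0}^Ld_n=(L+1)^2$ below it. This gives

$$\|f\|_K\le\eta_N\big[(L+1)\|f\|_K+\kappa\|T_{>L}\|_K\big].$$

For $L=\lfloor1/(2\eta_N)\rfloor-1$ the first term can be absorbed. This $L$ tends to infinity with $N$, so we have proved

**Theorem (2.I).** — *Let $H_K$ be any space (1.1), and let $\{\mathcal L_i\}$ be linearly independent and complete. For every full $T\in H_K$ and every smoothing operator $W$,*

$$\|S_NWT-WT\|_K\le2\,\kappa(W)\,\eta_N\,\|T_{>L}\|_K,\qquad L=\lfloor1/(2\eta_N)\rfloor-1.\tag{2.3}$$

*If $\kappa(W_N)\eta_N$ is bounded, then $\|S_NW_NT-W_NT\|_K\to0$. In particular, if $W_N$ is a round mean of radius $\min(\eta_N,1/4)$, then*

$$S_NW_NT\to T\quad\text{in }H_K\quad\text{for every full }T\in H_K .$$

REMARK 1 — The constant choice $W_N=\chi_\omega$ is admissible by II. In view of (1.2), Theorem (2.I) therefore contains the theorem of Sansò and Tscherning.

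## 3. — ESTIMATES FOR POINT OBSERVATIONS

a) — We need three inequalities for the matrices $G_n$, in which the degrees $0$ and $1$ are also allowed. The first two are of large sieve and Ingham type. For the full band of degrees, compare Speckbacher and Hrycak (2020) and Marzo (2007).

**lemma 1** — *Let $X$ consist of $N$ nodes and be $q$-separated, $0<q\le\pi$.*

*(i) If $w\ge1/q$ and $M\ge0$ are integers and $J$ is a set of degrees in $[M-w,M]$, then $\sum_{n\in J}G_n\le Aw(M+w)I$. Equivalently, $\sum_if(x_i)^2\le Aw(M+w)\|f\|_2^2$ for all $f$ with degrees in $J$.*

*(ii) If $v\ge A/q$ is an integer, then $\sum_{n=0}^{4v}G_n\ge\frac12v^2I$.*

*(iii) If $Q$ is an orthogonal projector in $\mathbb R^N$ of rank at most $r$, and $n\ge1$, then*

$$\operatorname{tr}(QG_n)\le Nd_n\Big(\frac{2r}N+\frac{Ar}{nq\sqrt N}\Big)^{1/2}.$$

*Proof.* Comparison of areas shows that at most $A(j+1)$ nodes have distance in $[jq/2,(j+1)q/2)$ from a given point. For $j=0$ there is at most one. Put

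$$k_w(t)=\frac1{(w+1)^2}\sum_{n=0}^wd_nP_n(t)=\frac{P_w(t)-P_{w+1}(t)}{(w+1)(1-t)} .$$

Then $k_w(1)=1$, $|k_w|\le1$, and $y\mapsto k_w(x\cdot y)$ has $L^2$ norm $1/(w+1)$.

By Laplace's integral, $P_n(\cos\theta)$ is the mean over $\psi$ of $z^n$, where $z=\cos\theta+i\sin\theta\cos\psi$. Since $|z|\le1$ and $|1-z|\le2\sin(\theta/2)$, we obtain $|k_w(\cos\theta)|\le\pi/(w\theta)$. Consequently, for every $y\in\Sigma$,

$$\sum_{i:\ \operatorname{dist}(x_i,y)\ge q/2}k_w(x_i\cdot y)^4\le A(wq)^{-4}.\tag{3.1}$$

For (i), the function $y\mapsto f(y)k_w(x_i\cdot y)^2$ has degrees in $[M-3w,M+2w]$. These degrees span a space of dimension at most $Aw(M+w)$, and the reproducing kernel of that space equals its dimension on the diagonal. Therefore

$$f(x_i)^2\le Aw(M+w)\int f(y)^2k_w(x_i\cdot y)^4\,dy .$$

Now sum over $i$ and use (3.1).

For (ii), write $k_v^4=\sum_{n\le4v}\hat k_nd_nP_n$. We have $|\hat k_n|\le\int k_v^2\le v^{-2}$. By (3.1) and diagonal dominance, the matrix $\{k_v(x_i\cdot x_j)^4\}=\sum\hat k_nG_n$ is at least $\frac12I$. As each $G_n\ge0$, (ii) follows.

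For (iii), we use Bernstein's inequality $P_n(\cos\theta)^2\le1/(n\sin\theta)$ (Szegő (1975), Theorem 7.3.3). Fix $i$. At most two nodes are closer than $q/2$ to the pair $\{x_i,-x_i\}$. For $j\ge1$, at most $Aj$ nodes have distance in $[jq/2,(j+1)q/2)$ from this pair, and each has $P_n^2\le A/(njq)$. Treating $j\le\sqrt N$ and $j>\sqrt N$ separately, we find

$$\sum_lP_n(x_i\cdot x_l)^2\le2+\frac{A\sqrt N}{nq}.$$

It remains to use $\operatorname{tr}(QG_n)\le\sqrt r\,\|G_n\|_{HS}$. q.e.d.

b) — We next bound the error on an arbitrary $\varepsilon$-grid. The uniform bound uses the norming set argument of Jetter, Stöckler and Ward (1999). Inequality (3.4) is a Marcinkiewicz–Zygmund inequality as in Mhaskar, Narcowich and Ward (2001), and we include its short proof.

**lemma 2** — *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $X$ be an $\varepsilon$-grid, $\varepsilon\le1/2$, and let $L=\lfloor c_0/\varepsilon\rfloor$. For every full $T\in H_K$ and every smoothing operator $W$,*

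$$\|SWT-WT\|_\infty\le3\,\kappa(W)\,\|T_{>L}\|_2 .\tag{3.2}$$

*If $\rho_n$ is non-increasing, then also*

$$\|SWT-WT\|_K\le A\,\kappa(W)\sqrt\varepsilon\;\|T_{>L}\|_K .\tag{3.3}$$

*Proof.* We may assume $\kappa(W)<\infty$. Let $f$ be the error and put $p=f-f_{>L}$. Then $p=-f_{>L}$ on $X$.

Bernstein's inequality on great circles gives $\|p\|_\infty\le\max_X|p|+L\varepsilon\|p\|_\infty$. Hence $\|f\|_\infty\le3\|f_{>L}\|_\infty$, and (3.2) follows from (1.2) and (2.1).

Let $X'$ be a maximal $\varepsilon$-separated subset of $X$, and write $|g|_{X'}^2=\sum_{x\in X'}g(x)^2$. The Voronoi cell of $x_i\in X'$ lies in the cap of radius $2\varepsilon$ about $x_i$, so its measure is at most $\varepsilon^2$. On this cell,

$$|p|\le|p(x_i)|+2\varepsilon|\nabla p(y_i)|$$

for some $y_i$ in the cap, where $\nabla$ is the surface gradient. The $y_i$ split into a bounded number of $\varepsilon$-separated families.

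Moreover, $|\nabla p|^2$ is the sum of the squares of the three infinitesimal rotations of $p$. These have degree at most $L$, and their squared norms add up to at most $L(L+1)\|p\|_2^2$. Lemma 1(i), with $w=\lceil1/\varepsilon\rceil$, now gives $\|p\|_2\le\varepsilon|p|_{X'}+A\varepsilon L\|p\|_2$. For $c_0$ small enough,

$$\|p\|_2\le2\varepsilon|p|_{X'} .\tag{3.4}$$

For a single degree $n>L$, lemma 1(i) gives $|f_n|_{X'}^2\le Ad_n\varepsilon^{-1}\|f_n\|_2^2$. Therefore

$$\|p\|_2\le2\varepsilon\sum_{n>L}|f_n|_{X'}\le A\sqrt\varepsilon\sum_{n>L}\sqrt{d_n}\|f_n\|_2 .$$

Since $\rho_n$ is non-increasing, the same inequality holds with $\|\cdot\|_K$ on both sides. Also $\|f_{>L}\|_K\le A\sqrt\varepsilon\sum_{n>L}\sqrt{d_n}\|f_n\|_K$, because $d_n\ge c_0/\varepsilon$ for $n>L$. Now apply (2.1). q.e.d.

## 4. — DIVERGENCE ON EVERY SEQUENCE OF GRIDS

The covariance function records the size of each $T_n$, but not its direction in $\mathcal Y_n$. We shall choose the directions so that many degrees reinforce each other at one node.

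**Theorem (4.I).** — *Let $H_K$ be any space (1.1). Let $X_k\subset\Sigma$ consist of $N_k\to\infty$ nodes with least mutual distance $q_k$, and let $S_k$ be the corresponding collocation operator. Let $W_k$ have width at most $\delta_k$, where $\liminf\delta_k/q_k=0$. Then the full potentials with*

$$\sup_k\|S_kW_kT\|_K=\infty$$

*form a residual, hence dense, subset of $H_K$. In particular, for a residual set of $T$, the unsmoothed solutions $S_kT$ converge neither strongly nor weakly in $H_K$.*

*Proof.* For $\Lambda>0$, let $O_\Lambda$ be the set of $T\in H_K$ such that, for some $k$, the matrix $G$ is invertible and $\|S_kW_kT\|_K>\Lambda$. This set is open by section 1 b). The sets $\{T_n\ne0\}$ are open and dense. By Baire's theorem it suffices to prove that $O_\Lambda$ is dense.

Fix a polynomial $p\in H_K$ of degree at most $n_0\ge2$, a number $\gamma>0$, and a large integer $m$. Since $q_k\to0$, we can choose $k$ with $N_k$ as large as we please and such that, omitting the index $k$,

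$$w=\lceil1/q\rceil\ge n_0,\qquad M=4mw,\qquad M\delta\le1/2 .$$

Divide the degrees in $(w,M]$ into $4m-1$ consecutive bands of length $w$. Let $J$ be a band on which $\sum d_n/\rho_n^2$ is largest, and call this largest value $E$. Put $b_n=m$ on $J$ and $b_n=1$ on the other bands. Define

$$U_i=\sum_{w<n\le M}\sqrt{b_n}\,Z_n^{x_i},\qquad\tau=\frac\gamma{\sqrt{5mE}} .$$

The $2N$ potentials $p\pm\tau U_i$ are within $\gamma$ of $p$ in $H_K$. They all have the same covariance function, with $\lambda_n=\tau^2b_n$ for $w<n\le M$, and so the same operator $S$. Write $G=\tau^2H$. Then $H$ is the sum of $\sum b_nG_n$ and a non-negative matrix of rank at most $r=(n_0+1)^2$.

Apply lemma 1(i) to each band and to $[0,w]$, and lemma 1(ii) with $v=mw$. For large $m$ we get

$$\sum_{w<n\le M}b_nG_n\le AM^2I,\qquad \sum_{w<n\le M}G_n\ge\frac{M^2}{64}I.\tag{4.1}$$

Thus $H$ is invertible and has at most $r$ eigenvalues above $AM^2$. It follows that

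$$H^{-2}\ge aM^{-4}(I-Q)\tag{4.2}$$

for an orthogonal projector $Q$ of rank at most $r$.

Let $Y$ be the matrix with columns $WU_i|_X$. By (1.6), $(Wf,f)\ge\frac12\|f\|_2^2$ on $\mathcal Y_n$ for $n\le M$. Hence, with $\nu_n=\sum c_iZ_n^{x_i}$,

$$c^tYc=\sum_{w<n\le M}\sqrt{b_n}\,(W\nu_n,\nu_n)\ge\frac{M^2}{128}|c|^2 .$$

This implies $YY^t\ge aM^4I$. For $n\in J$, formulae (1.4) and (4.2) now give

$$\sum_i\|(S\,\tau WU_i)_n\|_2^2=\tau^2m^2\operatorname{tr}(G_nH^{-1}YY^tH^{-1})\ge a\tau^2m^2\operatorname{tr}\big(G_n(I-Q)\big).$$

We have $\operatorname{tr}G_n=Nd_n$ and $nq\ge1$. By lemma 1(iii), the last trace is at least $Nd_n/2$ once $N$ is large in terms of $r$. Divide by $N\rho_n^2$ and sum over $J$. For some $i$ we obtain

$$\|S\,\tau WU_i\|_K^2\ge a\tau^2m^2E=a\gamma^2m/5 .$$

For one of the two signs, $\|SW(p\pm\tau U_i)\|_K\ge\|S\,\tau WU_i\|_K$. If $m$ is large enough, this potential belongs to $O_\Lambda$. q.e.d.

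## 5. — THE NECESSARY AND SUFFICIENT AMOUNT OF SMOOTHING

We now show that the factors in (3.2) and (3.3) lead to necessary conditions. The nodes will be placed close to the nodal lines of

$$\Phi_\ell(P)=|P|^{-\ell-1}P_\ell(\cos\vartheta),$$

where $\vartheta$ is the colatitude. A very small signal in other degrees is then mistaken for a large multiple of $\Phi_\ell$.

A) — Let $\theta_1<\dots<\theta_\ell$ be the zeros of $P_\ell(\cos\theta)$ in $(0,\pi)$. On the parallel $\vartheta=\theta_i$ place $4\min(i,\ell+1-i)+1$ equally spaced nodes, and call the resulting grid $\Gamma_\ell$. Bruns' inequalities (Szegő (1975), Theorem 6.21.2) state that

$$\frac{(2i-1)\pi}{2\ell+1}\le\theta_i\le\frac{2i\pi}{2\ell+1}.$$

So adjacent parallels are a distance comparable to $1/\ell$ apart, and $\sin\theta_i$ is comparable to $\min(i,\ell+1-i)/\ell$. Hence $\Gamma_\ell$ has covering radius less than $A_1/\ell$ and separation greater than $a_1/\ell$, with absolute constants $A_1\ge1$ and $a_1>0$.

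The next lemma uses a factorization argument familiar from polynomial interpolation on parallels; cf. Xu (2003).

**lemma 3** — *The grid $\Gamma_\ell$ has at least $\ell^2$ nodes. A spherical polynomial of degree at most $\ell$ which vanishes on $\Gamma_\ell$ is a multiple of $\Phi_\ell$.*

*Proof.* Number the parallels so that the $j$-th carries at least $2j+1$ nodes, $j=1,\dots,\ell$. This gives the first assertion.

The part of order $m$ in longitude of the polynomial has as coefficient $\sin^{|m|}\vartheta$ times a polynomial in $\cos\vartheta$ of degree at most $\ell-|m|$. Suppose that the polynomial vanishes identically on the parallels $j+1,\dots,\ell$. Then all parts with $|m|>j$ vanish. If $j\ge1$, its restriction to the $j$-th parallel has degree at most $j$ and has $2j+1$ zeros, so it vanishes too.

Descending from $j=\ell$ to $j=0$ leaves only $m=0$, with zeros at all the $\theta_i$. q.e.d.

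B) — The main step concerns a single grid.

**lemma 4** — *There is an absolute constant $A_0$ with the following property. Let $W$ be isotropic, let $\gamma>0$, and let $p\in H_K$ be a polynomial of degree at most $n_0\ge1$ with $\|p\|_K<1$. Suppose that*

$$\ell\ge\max\{A_0,(n_0+1)^2\},\qquad A_0\sqrt\ell\le M\le\kappa(W),\qquad M<\infty .$$

*Then there are a full $T$, a grid obtained by arbitrarily small displacements of the nodes of $\Gamma_\ell$, and a number $b$, such that*

$$\|T-p\|_K<2\gamma,\qquad b\ge\gamma\rho_\ell M/12,\qquad\|SWT-b\,\Phi_\ell\|_K<1.\tag{5.1}$$

*Proof.* Write $\Gamma_\ell=\{x_1,\dots,x_N\}$. Let $F$ be the sum of the spaces $\mathcal Y_n$ with $p_n\ne0$ and of the orthogonal complement of $\Phi_\ell$ in $\mathcal Y_\ell$. Then $\dim F\le4\ell$. By lemma 3, restriction to $\Gamma_\ell$ is injective on $F$.

The degrees $n\le n_0$ and $n=\ell$ contribute at most $4\ell$ to $\kappa(W)^2$. We can therefore choose a finite set $B$ of other degrees, with $\beta_n\ne0$ on $B$, such that

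$$D=\sum_{n\in B}d_n\beta_n^2\ge M^2/2 .$$

Put $g_i=\sum_{n\in B}\beta_nZ_n^{x_i}$. Then $\|g_i\|_2^2=D$, and the Gram matrix of the $g_i$ is $\sum_B\beta_n^2G_n$.

I - *Choice of a functional.* Let $Q$ be an orthogonal projector of rank at most $4\ell$. Lemma 1(iii) gives

$$\operatorname{tr}(QG_n)\le Nd_n(8/\ell+A\ell/n)^{1/2}.$$

For a large absolute integer $m$ and large $A_0$, this is at most $Nd_n/4$ for all $n>m\ell$. By lemma 1(i),

$$\sum_{n\le m\ell}\operatorname{tr}(QG_n)\le Am^2\ell^3\le ND/4,$$

provided $A_0$ is large enough. Hence the $4\ell$ largest eigenvalues of the Gram matrix have sum at most $ND/2$.

Let $V$ be the span of the $g_i$. Let $V'$ consist of the sums $\sum c_ig_i$ for which $\nu(f)=\sum c_if(x_i)$ vanishes on $F$. The codimension of $V'$ in $V$ is at most $4\ell$. By Ky Fan's maximum principle, the squared norms of the projections of the $g_i$ on $V\ominus V'$ add up to at most $ND/2$.

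Thus one of the $g_i$, which we call $g$, has a projection $g'=\sum c_ig_i$ on $V'$ with $\|g'\|_2^2\ge D/2$. The corresponding functional $\nu$ annihilates $F$, and $g'=\sum_B\beta_n\nu_n$. Therefore

$$\nu(Wg)=(g,g')=\|g'\|_2^2=\sum_{n\in B}\beta_n^2\|\nu_n\|_2^2\ \ge\ D/2.\tag{5.2}$$

From now on $g$ is fixed.

II - *Choice of the potential and the nodes.* Put $e=\gamma\rho_\ell\Phi_\ell$. Fix $R\in H_K$ with non-zero components in exactly those degrees which occur in none of $p,e,g$. For small $t>0$ let

$$T=p+\sqrt{d_\ell}\,e+tg\pm t^2R .\tag{5.3}$$

This potential is full, and $\|T-p\|_K\to\gamma$ as $t\to0$. Its covariance function does not depend on the sign. We have $\|e\|_C=1$, and $\lambda_n=t^2\beta_n^2$ for $n\in B$. Thus $u=tWg$ has $\|u\|_C^2=D$. In the rest of the proof, all limits and order symbols refer to $t\to0$.

The zeros of $P_\ell$ are simple. So each $x_i$ can be moved along its meridian to a zero $x_i^t$ of $\sqrt D\,e-u$, with $x_i^t\to x_i$. Let $S$ be formed with these nodes. Then

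$$Su=\sqrt D\,Se.\tag{5.4}$$

Restriction to the nodes remains injective on $F$ for small $t$, so its rank is constant. We can therefore choose $c^t\to c$ such that $\nu^t(f)=\sum c_i^tf(x_i^t)$ annihilates $F$.

III - *The coefficient of $e$.* Since $\sqrt D\,e=u$ at the nodes, (5.2) gives

$$\nu^t(e)^2=t^2\big(\|g'\|_2^4/D+o(1)\big)\ge t^2\big(\tfrac12\|g'\|_2^2-o(1)\big).$$

Consider the squared norm $\sum\lambda_n\|\nu_n^t\|_2^2$ of $\nu^t$ on $H_C$. The degrees of $p$ contribute nothing, and degree $\ell$ contributes $\nu^t(e)^2$. The set $B$ contributes $t^2(\|g'\|_2^2+o(1))$, and the degrees of $R$ contribute $O(t^4)$. For small $t$ the total is at most $4\nu^t(e)^2$.

Since $\nu^t(Se)=\nu^t(e)\neq0$, it follows that $\|Se\|_C^2\ge1/4$. By (5.4),

$$\langle Su,e\rangle_C=\sqrt D\,\|Se\|_C^2\ge\sqrt D/4 .$$

We also have $\|W(p+\sqrt{d_\ell}\,e)\|_C^2\le(n_0+1)^2+d_\ell\le4\ell$. Choose the sign in (5.3) so that $\langle S(\pm t^2WR),e\rangle_C\ge0$. For large $A_0$ we obtain

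$$\xi:=\langle SWT,e\rangle_C\ge\sqrt D/4-2\sqrt\ell\ge\sqrt D/8\ge M/12.\tag{5.5}$$

IV - *The remaining components.* Let $G^R$ be the matrix $G$ formed with the covariance function of $R$. As $t\to0$ it converges to a positive definite matrix, and $G\ge t^4G^R$. By (1.4), $\|S(t^2WR)\|_C=O(1)$. Consequently $\|SWT\|_C=O(1)$ and $\xi=O(1)$.

In the degrees of $g$ and $R$ we have $\lambda_n/\rho_n^2=O(t^2)$ uniformly. The part of $SWT$ in these degrees is therefore $O(t)$ in $H_K$. Thus

$$SWT=\xi e+f^t+O(t),\qquad f^t\in F .$$

At the nodes, $e=O(t)$ and $SWT=WT=Wp+O(t)$. Since $Wp\in F$, injectivity gives $f^t=Wp+O(t)$. Finally $\|Wp\|_K<1$, so (5.1) holds for small $t$ with $b=\xi\gamma\rho_\ell$. q.e.d.

C) — We now combine infinitely many such grids by the classical gliding hump method. Let $1/2\ge\varepsilon_k\downarrow0$, let $W_k$ be isotropic, and put

$$\kappa_k=\kappa(W_k),\qquad\ell_k=\lceil A_1/\varepsilon_k\rceil .$$

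**lemma 5** — *Suppose that, along a subsequence, there are finite positive numbers $M_k\le\kappa_k$ and $\Lambda_k$ with*

$$M_k/\sqrt{\ell_k}\to\infty,\qquad\Lambda_k/(\rho_{\ell_k}M_k)\to0 .$$

*Then there are a full $T\in H_K$ and nested quasi-uniform $\varepsilon_k$-grids such that, along a further subsequence,*

$$\|S_kW_kT-b_k\Phi_{\ell_k}\|_K<1\quad\text{with}\quad b_k\ge\Lambda_k.\tag{5.6}$$

*Proof.* We construct indices $k_j$, full potentials $T^j$ with $\|T^j\|_K<1$, and numbered grids $X^j$. At stage $j$ we require (5.6) for $k=k_j$, covering radius less than $A_1/\ell_{k_j}$, and separation greater than $a_1/\ell_{k_j}$. Lemma 4 with $p=0$ and $\gamma=1/4$ provides the first stage.

All these inequalities are strict. By continuity they persist, with the same $b_{k_j}$, when $T^j$ and the nodes are moved by at most some $r_j>0$. We choose $r_j$ so that the invertibility of $G$, and the conditions $T_n\ne0$ for $2\le n\le j+1$, persist as well. For $j>1$ we also require $r_j\le r_{j-1}/2$.

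Let $p$ be a partial sum of $T^j$ within $r_j/4$ of $T^j$, and put $\gamma=r_j/8$. Take $k_{j+1}>k_j$ in the given subsequence so large that:

- lemma 4 applies and gives $b\ge\Lambda_{k_{j+1}}$;
- $A_1/\ell_{k_{j+1}}$ is smaller than $r_j/2$ and than half the separation of $X^j$.

Lemma 4 yields $T^{j+1}$ and $X^{j+1}$, with $\|T^{j+1}-T^j\|_K\le r_j/2$. For each node of $X^j$ choose a nearest node of $X^{j+1}$. The chosen nodes are distinct, and we give them the same numbers as the old ones.

At each later stage $i\ge j$, the potential and every node move by at most $r_i/2$. They therefore converge, to limits within $r_j$ of their positions at stage $j$. The limit potential is full. The limit grids are nested and retain the inequalities of their stages. For an index $k$ which was skipped, use the next constructed grid. q.e.d.

We can now state the main result.

**Theorem (5.I).** — *Let $\rho_n$ be non-increasing, let $1/2\ge\varepsilon_k\downarrow0$, and let $W_k$ be isotropic smoothing operators.*

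*a) One has $\|S_kW_kT-W_kT\|_K\to0$, for every full $T\in H_K$ and every choice of $\varepsilon_k$-grids, if and only if*

$$\limsup_{k\to\infty}\ \kappa(W_k)\sqrt{\varepsilon_k}<\infty.\tag{5.7}$$

*b) Suppose in addition that $\inf_n\rho_{2n}/\rho_n>0$. One has $\|S_kW_kT-W_kT\|_\infty\to0$, for every full $T\in H_K$ and every choice of $\varepsilon_k$-grids, if and only if*

$$\limsup_{k\to\infty}\ \kappa(W_k)\,\rho_{\lceil1/\varepsilon_k\rceil}<\infty.\tag{5.8}$$

*The conditions are sufficient also without isotropy. If a condition fails, there are a full $T$ and nested quasi-uniform $\varepsilon_k$-grids for which $S_kW_kT$ is unbounded: in $H_K$ in case a), and at the north pole in case b).*

*Proof.* The sufficiency of (5.7) follows from (3.3). That of (5.8) follows from (3.2), since $\|T_{>L}\|_2\le\rho_{L+1}\|T_{>L}\|_K$. The hypothesis in b) makes $\rho_{L+1}$, $\rho_{\lceil1/\varepsilon_k\rceil}$ and $\rho_{\ell_k}$ comparable for large $k$.

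If (5.7) fails, choose finite $M_k\le\kappa_k$ with $M_k/\sqrt{\ell_k}\to\infty$ along a subsequence. Apply lemma 5 with $\Lambda_k=\rho_{\ell_k}(M_k\sqrt{\ell_k})^{1/2}$. Then

$$\|b_k\Phi_{\ell_k}\|_K=\frac{b_k}{\rho_{\ell_k}\sqrt{d_{\ell_k}}}\ge\Big(\frac{M_k}{3\sqrt{\ell_k}}\Big)^{1/2}\to\infty .$$

By (5.6), the solutions are unbounded in $H_K$.

If (5.8) fails, choose finite $M_k\le\kappa_k$ with $\rho_{\ell_k}M_k\to\infty$ along a subsequence. Since $\rho_\ell\sqrt\ell\to0$, we also have $M_k/\sqrt{\ell_k}\to\infty$. Apply lemma 5 with $\Lambda_k=(\rho_{\ell_k}M_k)^{1/2}$. At the north pole $\Phi_\ell=1$, so (5.6) and (1.2) give the assertion.

In both cases $\|W_kT\|_K\le\|T\|_K$, so the error is unbounded too. q.e.d.

Combining the theorem with (1.7), we obtain the answer for block means.

**Theorem (5.II).** — *Let $\rho_n$ be non-increasing, let $1/2\ge\varepsilon_k\downarrow0$, and let $W_k$ be round means of radii $\delta_k>0$, $\delta_k\to0$. Then $S_kW_kT\to T$ in $H_K$, for every full $T\in H_K$ and every choice of $\varepsilon_k$-grids, if and only if*

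$$\liminf\ \delta_k/\sqrt{\varepsilon_k}>0 .$$

*If $\rho_n=n^{-s}$, $s>1$, then $S_kW_kT\to T$ uniformly on $\bar\Omega$, for every such $T$ and all such grids, if and only if*

$$\liminf\ \delta_k/\varepsilon_k^{\,s}>0 .$$

For a fixed smoothing operator no restriction on $H_K$ is needed.

**Theorem (5.III).** — *Let $H_K$ be any space (1.1), and let $W$ be a fixed isotropic smoothing operator.*

*If $\kappa(W)<\infty$, then $S_NWT\to WT$ in $H_K$ for every full $T$ and every complete, linearly independent sequence of bounded functionals.*

*If $\kappa(W)=\infty$, in particular if $W$ is the identity, there are a full $T\in H_K$ and nested quasi-uniform grids, with covering radii tending to zero, such that*

$$|S_kWT(P)|\to\infty$$

*at every $P\in\bar\Omega$ whose colatitude lies outside a set of measure zero.*

*Proof.* The first assertion is contained in Theorem (2.I). For the second, take any $\varepsilon_k\downarrow0$. Choose $\Lambda_k$ so large that the set

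$$E_k=\{\vartheta\in[0,\pi]:\ \Lambda_kk^{-\ell_k-1}|P_{\ell_k}(\cos\vartheta)|<k\}$$

has length less than $2^{-k}$. Since $\kappa(W)=\infty$, we can take $M_k$ large enough for lemma 5. Retain only the grids for which (5.6) holds.

Almost every $\vartheta$ belongs to only finitely many $E_k$. For $P$ of such a colatitude, $|b_k\Phi_{\ell_k}(P)|\ge k$ for all large retained $k$. The conclusion follows from (5.6) and (1.2). q.e.d.

REMARK 2 — The numbers $\rho_n$ in Theorems (4.I) and (5.III) may decrease as fast as we wish. Divergence therefore occurs even for potentials which are harmonic everywhere except at the origin.

REMARK 3 — Suppose that the observations are point values of the function obtained by multiplying degree $n$ by $m_n\ne0$. For gravity anomalies, $m_n=n-1$. This multiplication is an isometry of $H_K$ onto the space with coefficients $|m_n|\rho_n$. It commutes with $W$ and carries one collocation problem into the other. Our statements about the $H_K$ norm therefore hold for such data, provided that $|m_n|\rho_n$ satisfies the hypotheses made on $\rho_n$.

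To conclude, the necessary conditions of this section concern all potentials and all $\varepsilon_k$-grids at once. They do not exclude convergence for a potential with regular degree variances, or convergence in the mean over rotations. Consider one prescribed quasi-uniform sequence with covering radii $\varepsilon_k$, and non-increasing $\rho_n$. For convergence in $H_K$ for all full $T$, round means of radius comparable to $\sqrt{\varepsilon_k}$ suffice by Theorem (5.II), while radius $o(\varepsilon_k)$ does not by Theorem (4.I). We have not determined where the threshold for a given sequence lies between these two scales.

## REFERENCES

R. BARZAGHI and F. SANSÒ, *New results on the convergence problem in collocation theory*. Proceedings of the I Hotine-Marussi Symposium on Mathematical Geodesy, 1986.

T. EHRING, M.-P. VOGEL and B. HAASDONK, *Escaping the native space of Sobolev kernels by interpolation*. arXiv:2512.07262, 2025.

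T. HANGELBROEK, C. RIEGER and G. B. WRIGHT, *Kernel approximation beyond the native space – with applications to approximation on manifolds*. arXiv:2606.28564, 2026.

K. JETTER, J. STÖCKLER and J. D. WARD, *Error estimates for scattered data interpolation on spheres*. Math. Comp., Vol. 68, pp. 733-747, 1999.

T. KRARUP, *A Contribution to the Mathematical Foundation of Physical Geodesy*. Geodaetisk Instituts Meddelelse No. 44, København, 1969.

T. KRARUP, *A convergence problem in collocation theory*. Boll. Geod. Sci. Affini, Vol. 40, pp. 225-240, 1981.

J. MARZO, *Marcinkiewicz–Zygmund inequalities and interpolation by spherical harmonics*. J. Funct. Anal., Vol. 250, pp. 559-587, 2007.

H. N. MHASKAR, F. J. NARCOWICH and J. D. WARD, *Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature*. Math. Comp., Vol. 70, pp. 1113-1130, 2001.

F. J. NARCOWICH, X. SUN, J. D. WARD and H. WENDLAND, *Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions*. Found. Comput. Math., Vol. 7, pp. 369-390, 2007.

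E. PARZEN, *An approach to time series analysis*. Ann. Math. Statist., Vol. 32, pp. 951-989, 1961.

F. SANSÒ and C. C. TSCHERNING, *Notes on convergence in collocation theory*. Boll. Geod. Sci. Affini, Vol. 39, No. 3, 1980.

F. SANSÒ and G. VENUTI, *The convergence problem of collocation solutions in the framework of the stochastic interpretation*. J. Geodesy, Vol. 85, pp. 51-63, 2011.

M. SPECKBACHER and T. HRYCAK, *Concentration estimates for band-limited spherical harmonics expansions via the large sieve principle*. J. Fourier Anal. Appl., Vol. 26, 2020; arXiv:1909.01670.

G. SZEGŐ, *Orthogonal Polynomials*. 4th edition, American Mathematical Society, 1975.

C. C. TSCHERNING, *A note on the choice of norm when using collocation for the computation of approximations to the anomalous potential*. Bulletin Géodésique, Vol. 51, pp. 137-147, 1977.

Y. XU, *Polynomial interpolation on the unit sphere*. SIAM J. Numer. Anal., Vol. 41, pp. 751-766, 2003.
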